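# A Stitch in Time Saves Entropy: Tight Bounds for Online Temperature Sampling under Every Drift Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Temperature sampling maximizes the entropy of generated text under a budget on its log-probability, but the best temperature is known only in hindsight. Sima, Papagiannis, Grama and Szpankowski gave an online sampler with entropy loss and budget violation $O(R\log n)$. Here $R=\max_t R_t$, and $R_t$ is the drift of the offline optimum from uniform spending. We replace this bound by $O(1+\mathcal E)$, where $\mathcal E$ is a weighted sum of squared drifts. It never exceeds $8R$, and it can stay bounded while $R$ grows polynomially. With a matching lower bound, this determines the minimax loss for every envelope $R_t\le r_t$ under a two-sided variance condition. We also enforce the probability threshold on the generated text itself, with probability one. This costs an additional $\Theta(\log n)$ in the nondegenerate case, and $\Theta(n^{1/3})$ in the worst case when variance is guaranteed only on prefixes.

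## 1. Introduction

A language model tends to repeat itself when its decoder concentrates on the likeliest tokens, and to lose coherence when the decoder strays too far from them (Holtzman et al., 2020). Sima et al. (2026a) turned this tension into an optimization problem. The sampler should have maximal entropy, and its output should lie in the plausible set
$$\mathcal W^n_\gamma=\{w^n:P(w^n)\ge e^{-\gamma n}\}.$$
They relax membership in this set to a bound on mean log-loss. The relaxed offline optimum uses a single temperature. Their Entropic Online Sampling (EOS) algorithm estimates that temperature from each prefix. Under a variance condition, their Theorem 3.5 bounds its entropy loss and budget violation by $O(R\log n)$.

Two questions remain. First, $R$ records the size of the drift but ignores when it occurs. For independent inputs $R$ is typically of order $\sqrt n$, so even a bound linear in $R$ is large. Which feature of the drift determines the loss? Second, the relaxation controls $\log P(w^n)$ only up to $O(\sqrt{n\log(1/\delta)})$, with failure probability $\delta$. What does it cost to always produce a plausible sequence?

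**Our Contributions.** Put $\tau_t=t(n-t)/n$ and define the *drift energy*
$$\mathcal E=\sum_{t=1}^{n-1}\min\{1,R_t/\tau_t\}^2. \tag{1}$$

1. Theorem 3.4 gives a sampler with loss and violation $O(1+\mathcal E)$ on each input, without knowledge of the drift. In the full-support setting of Sima et al., it needs no variance assumption unless $\gamma=\log|\mathcal W|$.
2. The same theorem guarantees $w^n\in\mathcal W^n_\gamma$ on every run at an extra loss of $O(\log n)$, given a bound on $\mathcal E$ or a margin for greedy decoding.
3. Theorem 3.6 assumes variance only on prefixes, as Sima et al. do, and permits truncated supports. It guarantees $w^n\in\mathcal W^n_\gamma$ with loss $O(R+n^{1/3})$, given a drift bound or a greedy margin.
4. Theorem 3.3 gives a matching lower bound for every drift envelope, and shows that the terms $\log n$ and $n^{1/3}$ are necessary.

For example, suppose $R_t\le\tau_t^\beta$, which allows $R$ of order $n^\beta$. For full supports and $\gamma\ne\log|\mathcal W|$, the losses compare as follows.

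| | Earlier bound, mean budget | Optimal, mean budget | Optimal, $w^n\in\mathcal W^n_\gamma$ always |
|---|---|---|---|
| $0\le\beta<1/2$ | $O(n^\beta\log n)$ | $O(1)$ | $\Theta(\log n)$ |
| $\beta=1/2$ | $O(\sqrt n\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $1/2<\beta\le1$ | $O(n^\beta\log n)$ | $\Theta(n^{2\beta-1})$ | $\Theta(n^{2\beta-1})$ |

**Relevant Literature.** The closest work is Sima et al. (2026a) and its sequel (2026b). Both prove an $\Omega(R)$ lower bound using two inputs with a common prefix. Our lower bound runs that idea at all time scales at once. The sequel also meets the mean budget exactly by holding back a reserve, at the rate $O(R\log n)$ with the drift measured at the tightened budget. We use their prefix estimator and their reserve.

Braverman et al. (2026) obtain horizon-free regret $O(D\sqrt{\log F})$ for adversarial allocation against $F$ experts whose spending stays within $D$ of a schedule. This bound is linear in the maximal drift. With sampled actions and a pathwise budget, it acquires a term of order $\sqrt{n\log(1/\delta)}$.

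Spreading an accumulated error over the remaining rounds is a known device in revenue management (Jasin, 2014). Related re-solving methods have logarithmic or nearly logarithmic regret for i.i.d. allocation (Li & Ye, 2022; Ma et al., 2022). Our i.i.d. rate is therefore expected from that literature. What we add is a bound for individual inputs that is tight for every envelope. In decoding, Mirostat (Basu et al., 2021) already feeds observed log-loss back into the sampler. Our second algorithm is an approximate $h$-transform in the sense of Doob (1957).

## 2. Problem Setup

Logarithms are natural and $n\ge2$. In round $t\in[n]$ the sampler sees a distribution $p_t$ on a finite alphabet $\mathcal W$. It chooses $q_t$ on the support of $p_t$, as a function of $p_1,\dots,p_t$ and the earlier tokens, and draws $w_t\sim q_t$. We write $P(w^n)=\prod_tp_t(w_t)$.

The distribution $p_t$ may depend on $w^{t-1}$, in which case all assumptions are imposed along every run. An input is *fixed* if there is no such dependence.

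We assume $p_t(w)\in\{0\}\cup[\rho,1]$ with $0<\rho<1$. On the support, the cost $\ell_t=-\log p_t$ lies in $[0,B]$, where $B=\log(1/\rho)$. For real $\lambda$, let $q_t^\lambda\propto p_t^\lambda$ on the support. Let $\mu_t(\lambda)$ and $v_t(\lambda)$ be the mean and variance of $\ell_t$ under $q_t^\lambda$. The *greedy* distribution $q_t^\infty$ is a point mass on a likeliest token, and its cost is $\mu_t(\infty)$.

As in the earlier work, we assume that the budget binds at a bounded inverse temperature:
$$\sum_{t=1}^n\mu_t(\lambda^*)=\gamma n\quad\text{for some }\lambda^*\in[0,\Lambda]. \tag{2}$$
The offline optimum is $Q_t=q_t^{\lambda^*}$. Put $v_t=v_t(\lambda^*)$ and
$$R_t=\Big|\sum_{i\le t}\mu_i(\lambda^*)-\gamma t\Big|,\qquad R=\max_tR_t .$$
Since $1/\tau_t=1/t+1/(n-t)$, the ratio $R_t/\tau_t$ is the gap between the average past cost and the average future cost of the optimum. Comparison with an integral gives, for $x\ge0$,
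$$\sum_{k\ge1}\min\{1,x/k\}^2\le2x,\qquad\sum_{t=1}^{n-1}\min\{1,x/\tau_t\}^2\le8x. \tag{3}$$
In particular $\mathcal E\le8R$.

We consider two ways of charging the sampler. The *mean budget* charges $Y_t=\langle q_t,\ell_t\rangle$, as in Sima et al. The *realized budget* charges $Y_t=\ell_t(w_t)$. In both cases set
$$X_t=\sum_{i\le t}\big(Y_i-\mu_i(\lambda^*)\big),\qquad \mathrm{Viol}=(X_n)_+,\qquad \mathrm{Loss}=\sum_{t=1}^n\big(H(Q_t)-H(q_t)\big).$$
Under the realized budget, $\mathrm{Viol}=0$ means exactly that $w^n\in\mathcal W^n_\gamma$.

Each upper bound uses one of the following conditions, with $c>0$.

- **(P)** $\sum_{i\le t}v_i\ge ct$ for all $t$. This is condition (15) of Sima et al. (2026a).
- **(V)** Condition (P) holds, and $\sum_{i>t}v_i\ge c(n-t)$ for all $t$.
- **(F)** Every $p_t$ has full support, and $\gamma\ne\log|\mathcal W|$. In this case we define $\omega=\frac12\big|\gamma-\log|\mathcal W|\big|$ and $c=\rho^{\Lambda+1}\omega^2$.

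Throughout, $K=\Lambda+2$ and $\alpha=c/(1+BK)$.

A *profile* is any nonnegative sequence $r=(r_t)_{1\le t<n}$. An input *obeys* $r$ if $R_t\le r_t$ for all $t<n$. The energy of the profile is
$$\mathcal E(r)=\sum_{t=1}^{n-1}\min\Big\{1,\ \frac n{n-t}\min_{1\le s\le t}\frac{r_s}s\Big\}^2. \tag{4}$$
If $r_t/t$ is nonincreasing, this is (1) with $r_t$ in place of $R_t$.

## 3. Main Results

We first express the loss through divergences. We then state the lower bound and give the samplers that attain it.

### 3.1. Preliminary Results

Write $D$ for relative entropy and $D_2(q\|q')=\log\sum_wq(w)^2/q'(w)$. Jensen's inequality gives $D\le D_2$. We use four standard inequalities.

- *Pinsker:* $\mathrm{TV}(q,q')^2\le D(q\|q')/2$.
- *Donsker–Varadhan:* $\mathbb E_qf\le D(q\|q')+\log\mathbb E_{q'}e^f$.
- *Hoeffding:* $\mathbb Ee^{s\xi}\le e^{s^2B^2/8}$ for a centered $\xi$ with range of length at most $B$.
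- *Hardy:* $\sum_t(t^{-1}\sum_{i\le t}x_i)^2\le4\sum_tx_t^2$.

**Lemma 3.1.**

*(a) For real $\lambda\ne\lambda'$,*
$$\frac{v_t(\lambda)}{1+B|\lambda'-\lambda|}\le\frac{\mu_t(\lambda)-\mu_t(\lambda')}{\lambda'-\lambda}\le B^2.$$

*(b) We have $D_2(q_t^\lambda\|Q_t)\le B^2(\lambda-\lambda^*)^2$ and $D_2(q_t^\infty\|Q_t)\le B$.*

*(c) Every sampler satisfies*
$$\mathrm{Loss}=\sum_tD(q_t\|Q_t)-\lambda^*\Big(\sum_t\langle q_t,\ell_t\rangle-\gamma n\Big).$$

*(d) Assume (F) and let $\lambda\in[0,\Lambda]$. If the average of $\mu_i(\lambda)$ over a set $S$ of rounds is within $\omega$ of $\gamma$, then $\sum_{i\in S}v_i(\lambda)\ge c|S|$.*

*Proof.* Let $\psi(\lambda)=\log\sum_wp_t(w)^\lambda$, summed over the support. Then $\psi'=-\mu_t$ and $\psi''(\lambda)=v_t(\lambda)\le B^2$.

(a) Up to sign, $v_t'(\lambda)$ is a third central moment, so $|v_t'(\lambda)|\le Bv_t(\lambda)$. Hence $v_t(\lambda+u)\ge e^{-B|u|}v_t(\lambda)$. Integrate and use $(1-e^{-x})/x\ge1/(1+x)$.

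(b) The first divergence equals $\psi(2\lambda-\lambda^*)-2\psi(\lambda)+\psi(\lambda^*)$. For the second, the support has at most $1/\rho$ tokens, so $Q_t$ gives mass at least $\rho$ to a likeliest one.

(c) Substitute $-\log Q_t=\lambda^*\ell_t+\psi(\lambda^*)$ into $H(Q_t)$ and $D(q_t\|Q_t)$, sum, and use (2).

(d) With full support, $\log|\mathcal W|$ lies between $\min\ell_i$ and $\max\ell_i$. So some token has cost at least as far from $\mu_i(\lambda)$ as $\log|\mathcal W|$ is. Each token has $q_i^\lambda$-mass at least $\rho^\Lambda/|\mathcal W|\ge\rho^{\Lambda+1}$. Thus $v_i(\lambda)\ge\rho^{\Lambda+1}(\mu_i(\lambda)-\log|\mathcal W|)^2$. Average over $S$ and apply Jensen's inequality. □

When the input depends on the tokens, $\lambda^*$ is correlated with the sampling noise. The next lemma controls this effect.

**Lemma 3.2.** *Let $\lambda_t\in[-1,\Lambda+1]$ be determined before $w_t$ is drawn. Under the realized budget, every sampler satisfies*
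$$\mathbb E\,\mathrm{Loss}\le\mathbb E\Big[\sum_tD(q_t\|Q_t)+\Lambda|X_n|+B^2\sum_t(\lambda_t-\lambda^*)^2\Big]+C\log n,$$
*where $C$ depends only on $B$ and $\Lambda$.*

*Proof.* Let $\xi_t=Y_t-\langle q_t,\ell_t\rangle$. By Lemma 3.1(c), it suffices to bound $\mathbb E[\lambda^*\sum_t\xi_t]$. Define
$$F(\lambda)=\sum_t\big[(\lambda-\lambda_t)\xi_t-B^2(\lambda-\lambda_t)^2\big].$$
Applying Hoeffding's inequality conditionally gives $\mathbb Ee^{F(\lambda)}\le1$ for each deterministic $\lambda$. So the maximum of $F$ over $n+1$ equally spaced points of $[0,\Lambda]$ has expectation at most $\log(n+1)$. Since $F$ is $O(n)$-Lipschitz on this interval, $\mathbb EF(\lambda^*)\le C\log n$. Finally, $\mathbb E\sum_t\lambda_t\xi_t=0$. □

### 3.2. Optimal Online Algorithms

The lower bound applies even to samplers that overspend. Put $\Gamma=\mathbb E[\mathrm{Loss}+2\,\mathrm{Viol}]$.

**Theorem 3.3 (Lower Bound).** *Fix $\gamma>0$ and $|\mathcal W|\ge2$. There are $\rho_0,c_0,C_0>0$, depending only on these two numbers, such that the following hold for every $n$ and every sampler. All inputs below are fixed, with $\rho=\rho_0$, $c=c_0$ and $\Lambda=1$.*

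*(i) For either budget and every profile $r$, some full-support input obeying $r$ and (V) has $1+\Gamma\ge\mathcal E(r)/C_0$.*

*(ii) For the realized budget, some full-support input with $R=0$ and (V) has $\Gamma\ge\frac12\log n-C_0$.*

*(iii) For the realized budget and $\gamma=\log k$, with $2\le k\le|\mathcal W|$ an integer, some input with $R=0$ and (P) has $1+\Gamma\ge n^{1/3}/C_0$.*

*Sketch of the proof.* Each time $t/(n-t)$ doubles, the input moves the optimal temperature of the prefix in a random direction. The sampler cannot anticipate the move, so its spending differs from that of the optimum. Hardy's inequality adds these errors over all scales. Parts (ii) and (iii) measure the entropy needed to pin down a random walk at one time and at many times, respectively. The full proof is in Appendix A. □

Our sampler corrects the EOS estimate by a multiple of its current overspending. The correction is strong near both ends of the horizon and weak in the middle.

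---

**Algorithm 1: Sampling with budget feedback**

**Input:** $n,\gamma,\Lambda,\alpha$, a gain $\kappa\ge K/\alpha$, a reserve $b\ge0$, and checkpoints $s(t)\in[t]$. The default is $s(t)=t$.

If $b>\alpha n$, decode greedily throughout. Otherwise, set $\lambda_1=\Lambda+1$ and decode round 1 greedily. Then, for $t=1,\dots,n-1$, with $s=s(t)$:

1. Choose $\hat\lambda_t\in[0,\Lambda]$ to minimize $\big|\sum_{i\le s}\mu_i(\lambda)-\gamma s\big|$.
2. Set $\hat X_t=\sum_{i\le t}Y_i-\gamma s-\sum_{s<i\le t}\mu_i(\hat\lambda_t)$.
3. Let $\lambda_{t+1}$ be the projection of $\hat\lambda_t+\kappa(\hat X_t+b)/\tau_t$ onto $[-1,\Lambda+1]$.
4. If $\lambda_{t+1}=\Lambda+1$, decode round $t+1$ greedily. Otherwise sample from $q_{t+1}^{\lambda_{t+1}}$.

---

Like EOS, each round solves one monotone scalar problem. Define
$$\mathcal E_s=\sum_{t=1}^{n-1}\min\Big\{1,\frac n{n-t}\cdot\frac{R_{s(t)}}{s(t)}\Big\}^2.$$
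For default checkpoints, $\mathcal E_s=\mathcal E$. In the upper bounds, $C$ denotes constants depending only on $\rho,\Lambda,c,\kappa$. The following main result is proved in Appendix B.

**Theorem 3.4 (Upper Bound).** *Assume (V), or assume (F) and use default checkpoints. Algorithm 1 has the following properties.*

*(i) For either budget, on every run, $\mathrm{Viol}\le\big(C(1+\mathcal E_s)-b\big)_+$.*

*(ii) For the mean budget, on every run, $\mathrm{Loss}\le C(1+b+\mathcal E_s)$.*

*(iii) For the realized budget, $\mathbb E\,\mathrm{Loss}\le C(\log n+b+\mathbb E\,\mathcal E_s)$.*

*(iv) Suppose that, for some $\eta>0$ and $G\ge0$, greedy decoding has the margin*
$$\sum_{i>t}\mu_i(\infty)\le(\gamma-\eta)(n-t)+G\quad\text{for all }t. \tag{5}$$
*With default checkpoints, $\kappa\ge K/\eta$ and $b\ge B+G$, we have $\mathrm{Viol}=0$ on every run, for either budget.*

*Remark 3.5.* With $b=0$ and default checkpoints, parts (i) and (ii) replace both $O(R\log n)$ bounds of Sima et al. by $O(1+\mathcal E)$. Part (iv) gives exact feasibility without any bound on the drift. For a fixed input, subadditivity of entropy gives $\log|\mathcal W^n_\gamma|\le\sum_tH(Q_t)$. So when the realized violation is zero, part (iii) also bounds the relative entropy of the output law from the uniform law on $\mathcal W^n_\gamma$.

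Under (P) alone, the variance may vanish without warning, and overspending can then no longer be repaired. We therefore keep the sampling noise in a narrow band at all times.

---

**Algorithm 2: Confined sampling**

Set $L=8Bn^{1/3}$, $\phi(z)=(1-z^2/L^2)_+^2$ and $Z_0=0$. Run Algorithm 1 on the observed distributions, with mean charges and default checkpoints. Call its proposals $\bar q_t$. In round $t$:

1. Put $\zeta_t(w)=\ell_t(w)-\langle\bar q_t,\ell_t\rangle$.
2. Draw $w_t$ from $q_t(w)\propto\bar q_t(w)\,\phi(Z_{t-1}+\zeta_t(w))$.
3. Set $Z_t=Z_{t-1}+\zeta_t(w_t)$.

---

**Theorem 3.6.** *Assume (P). Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Loss}\le C(n^{1/3}+b+\mathbb ER).$$
*It outputs $w^n\in\mathcal W^n_\gamma$ on every run with $b\ge C(R+n^{1/3})$. It also does so if (5) holds, $\kappa\ge K/\eta$ and $b\ge B+G+L$.*

The proof is in Appendix C. Together, the three theorems give the minimax rates.

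**Corollary 3.7.** *Fix $\rho\le\rho_0$ and $\Lambda\ge1$, and take $c\le c_0$ in (P) and (V). For a class of inputs, let $\mathcal L$ be the infimum of the worst-case expected loss over samplers that never violate the budget on that class.*

*(a) For every profile $r$, the class obeying $r$ and (V) has*
$$1+\mathcal L=\Theta(1+\mathcal E(r))\ \ \text{(mean budget)},\qquad 1+\mathcal L=\Theta(\log n+\mathcal E(r))\ \ \text{(realized budget)}.$$
*The constants do not depend on $n$ or $r$. If $r_t/t$ is nonincreasing, (F) may replace (V).*

*(b) Let $\gamma=\log k$ as in Theorem 3.3(iii), and let $0\le\bar R\le n$. For the realized budget, the class with (P) and $R\le\bar R$ has $1+\mathcal L=\Theta(\bar R+n^{1/3})$.*

*Proof.* For (a), let $s(t)$ minimize $r_s/s$ over $s\le t$, so that $\mathcal E_s\le\mathcal E(r)$. If $r_t/t$ is nonincreasing, the default is such a choice. Apply Theorem 3.4 with $b=C(1+\mathcal E(r))$, and Theorem 3.3(i) and (ii). For (b), apply Theorem 3.6 and Theorem 3.3(i) and (iii). The constant profile $\bar R$ has energy at least $\bar R-1$. □

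The table in Section 1 is the case $r_t=\tau_t^\beta$. Our last result gives the same upper bounds for random inputs under a second-moment condition. It is proved in Appendix D.

**Theorem 3.8.** *Let $(p_t)$ be a random sequence, drawn before sampling begins, that satisfies (F). Suppose that for some $\lambda_0\in(0,\Lambda)$ and $\beta\in[0,1]$, the sums $U_t=\sum_{i\le t}(\mu_i(\lambda_0)-\gamma)$ satisfy*
$$\mathbb E(U_t-U_s)^2\le\sigma^2(t-s)^{2\beta}\qquad(0\le s<t\le n).$$
*Do not assume (2), and count the loss as $nB$ when it fails. With default checkpoints and a constant reserve, Algorithm 1 has expected loss and expected violation $O\big(\sum_{t\le n}t^{2\beta-2}\big)$. The realized budget adds $O(\log n)$ to the loss.*

If $\mathbb E\mu_t(\lambda_0)=\gamma$, then i.i.d. inputs have $\beta=1/2$, as do stationary inputs whose costs $\mu_t(\lambda_0)$ have absolutely summable covariances. The expected loss is then $O(\log n)$. For i.i.d. inputs, Sima et al. obtain $\tilde O(\sqrt n)$.

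## Concluding Remarks

The price of choosing the temperature online is a weighted quadratic function of the drift. Requiring every output to be plausible adds $\log n$, or $n^{1/3}$ when the variance can disappear.

Our samplers need $n$, $\rho$, $\Lambda$ and $c$, and we have not optimized the dependence on the last three. The value of $c$ supplied by (F) is very small for large vocabularies, so (V) gives better constants when it is available. For token-dependent inputs, the benchmark is the offline optimum for the distributions actually encountered. We make no claim about the maximum entropy over the whole autoregressive tree, and we report no experiments.

## References

Basu, S., Ramachandran, G. S., Keskar, N. S., and Varshney, L. R. Mirostat: A neural text decoding algorithm that directly controls perplexity. *ICLR*, 2021.

Braverman, M., Liu, J., Mao, J., Schneider, J., and Xue, E. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

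Doob, J. L. Conditional Brownian motion and the boundary limits of harmonic functions. *Bulletin de la Société Mathématique de France*, 85, 1957.

Holtzman, A., Buys, J., Du, L., Forbes, M., and Choi, Y. The curious case of neural text degeneration. *ICLR*, 2020.

Jasin, S. Reoptimization and self-adjusting price control for network revenue management. *Operations Research*, 62(5):1168–1178, 2014.

Li, X. and Ye, Y. Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research*, 70(5), 2022.

Ma, W., Cao, Y., Tsang, D. H. K., and Xia, D. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399, 2022.

Sima, J., Papagiannis, N., Grama, A., and Szpankowski, W. All repetition and no creativity makes GenAI a dull boy. Preprint, 2026a.

Sima, J., Papagiannis, N., Grama, A., and Szpankowski, W. Information-theoretic foundations of online temperature sampling. arXiv:2610.15043, 2026b.

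## A. Proof of the Lower Bound Theorem 3.3

Constants in this appendix depend only on $\gamma$ and $|\mathcal W|$.

For $1/|\mathcal W|<x<1$, let $\pi_x$ give mass $x$ to one token and split the rest equally. Let $\mu(x,\lambda)$ be its mean cost at inverse temperature $\lambda$. As $x\to1$, we have $\mu(x,0)\to\infty$, while $\mu(x,\lambda)\to0$ for each $\lambda>0$. We can therefore choose, in order, $x_0$, $\lambda_0\in(0,1)$ and $x_1>x_0$ with
$$\mu(x_0,\lambda_0)>\gamma>\mu(x_1,\lambda_0).$$
By continuity there is $\epsilon_0>0$ such that $J=[\lambda_0-\epsilon_0,\lambda_0+\epsilon_0]\subset(0,1)$ and
$$\{\mu(x,\lambda):x\in[x_0,x_1]\}\supseteq[\gamma-\epsilon_0,\gamma+\epsilon_0]\quad\text{for all }\lambda\in J. \tag{6}$$
On the compact set $[x_0,x_1]\times J$, the entries of $\pi_x$ are at least some $\rho_0>0$, and the variance of the cost is at least some $c_1\in(0,1]$. Take $B=\log(1/\rho_0)$ and $c_0=c_1/2$.

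For a fixed input with $\lambda^*\in J$, Lemma 3.1(c) and the inequality $2x_+-\lambda^*x\ge\lambda^*|x|$ give, for either budget,
$$\Gamma\ge\mathbb E\sum_tD(q_t\|Q_t)+\lambda^*\,\mathbb E|X_n|. \tag{7}$$

### A.1. Proof of part (i)

**Spending errors force loss.** Let $\bar X_t=\mathbb EX_t$ and $\Delta_t=\bar X_t-\bar X_{t-1}$. Jensen's and Pinsker's inequalities give $\Delta_t^2\le B^2\,\mathbb ED(q_t\|Q_t)$. Also,
$$\frac{|\bar X_t|}{\tau_t}\le\frac{|\bar X_t|}t+\frac{|\bar X_n-\bar X_t|}{n-t}+\frac{|\bar X_n|}{n-t}.$$
Apply Hardy's inequality to the first two terms and (3) to the third. With (7), this yields
$$\sum_{t=1}^{n-1}\min\{1,|\bar X_t|/\tau_t\}^2\le24\sum_t\Delta_t^2+6|\bar X_n|\le C\Gamma. \tag{8}$$

**Time scales.** Let $g(t)=nt/(n-t)$. For $1\le t<n$,
$$g(t)-g(t-1)\le\frac{n^2}{(n-t)^2}\le2\big(g(t)-g(t-1)\big). \tag{9}$$
Set $t_0=0$, $t_1=1$ and $t_{j+1}=\lceil2nt_j/(n+t_j)\rceil$, stopping at $t_m=n$. Write $g_j=g(t_j)$. For $j\ge1$, the time $t_{j+1}$ is the first at which $g\ge2g_j$, with the convention $g(n)=\infty$. Since $g(t+1)\le4g(t)$ for $1\le t\le n-2$, we have, for $1\le j\le m-2$,
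$$2g_j\le g_{j+1}\le8g_j,\qquad t_j+\tau_{t_j}/2\le t_{j+1}\le2t_j. \tag{10}$$

Let $\delta_t=\min\{(n-t)/n,\ \min_{s\le t}r_s/s\}$ and $\delta_n=0$. This sequence is nonincreasing. By (9), (10) and $g_1\delta_1^2\le1$,
$$\mathcal E(r)=\sum_{t=1}^{n-1}\frac{n^2\delta_t^2}{(n-t)^2}\le4\sum_{j=1}^{m-1}g_j\delta_{t_j}^2\le4+32\sum_{j=1}^{m-2}g_j\delta_{t_{j+1}}^2.$$
Put $h_j=\delta_{t_{j+1}}-\delta_{t_{j+2}}$ for $1\le j\le m-2$. Then $\delta_{t_{j+1}}=\sum_{k\ge j}h_k$, so
$$\sqrt{g_j}\,\delta_{t_{j+1}}\le\sum_{k\ge j}2^{-(k-j)/2}\sqrt{g_k}\,h_k.$$
Take $\ell^2$ norms in $j$ and use the triangle inequality. Since $(1-2^{-1/2})^{-2}<12$, we get
$$\mathcal E(r)\le4+384\sum_jg_jh_j^2. \tag{11}$$

**The inputs.** Let $\epsilon=\epsilon_0/(1+4B^2)$, and choose signs $\sigma_1,\dots,\sigma_{m-2}$. Define a path starting at $\nu_1=\lambda_0$. On $[t_j,t_{j+1}]$ it is linear with total change $\epsilon\sigma_jh_j$, and from $t_{m-1}$ onward it is constant. The path stays in $J$, and
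$$|\nu_t-\nu_n|\le\epsilon\delta_t,\qquad t|\nu_{t+1}-\nu_t|\le4\epsilon. \tag{12}$$
The first bound holds because $\sum_{k\ge j}h_k\le\delta_t$ for $t\le t_{j+1}$. The second follows from (10) and $h_j\le(n-t_j)/n$.

Inductively choose $p_t=\pi_x$, with the least $x\in[x_0,x_1]$ such that
$$\sum_{i\le t}\mu_i(\nu_t)=\gamma t.$$
This is possible by (6), because replacing $\nu_t$ by $\nu_{t+1}$ changes the sum of the first $t$ terms by at most $4B^2\epsilon\le\epsilon_0$. The distribution $p_t$ depends only on $\nu_1,\dots,\nu_t$.

The resulting input has $\lambda^*=\nu_n$ and satisfies (V). It obeys $r$, since
$$R_t\le B^2t|\nu_t-\nu_n|\le t\delta_t\le r_t.$$

**Averaging over the signs.** Fix $1\le j\le m-2$ and $t_{j-1}<t\le t_j$. Flipping $\sigma_j$ leaves $p_1,\dots,p_t$ unchanged, and hence also $\mathbb E\sum_{i\le t}Y_i$. It moves $\lambda^*$ by $2\epsilon h_j$, and so moves $\bar X_t$ by at least $2c_1\epsilon th_j$. Thus, for at least half of the sign vectors,
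$$\frac{|\bar X_t|}{\tau_t}\ge c_1\epsilon h_j\frac n{n-t}.$$
The right side is at most 1. By (9), the left side of (8), averaged over the signs, is at least
$$\frac{(c_1\epsilon)^2}2\sum_jh_j^2(g_j-g_{j-1})\ge\frac{(c_1\epsilon)^2}4\sum_jg_jh_j^2.$$
Some sign vector attains at least this average. Now (8) and (11) prove (i).

### A.2. Proof of part (ii)

Take $p_t=\pi_x$ for all $t$, where $\mu(x,\lambda_0)=\gamma$. Then $R=0$, and all the $Q_t$ equal one distribution $Q$.

Under $Q^{\otimes m}$, the total cost of $m$ tokens is an affine function, with fixed nonzero slope, of a binomial variable with fixed parameter in $(0,1)$. It therefore lies on a lattice of fixed spacing and has atoms of mass at most $C/\sqrt m$. In particular,
$$\mathbb E_{Q^{\otimes n}}e^{-\lambda_0|X_n|}\le C/\sqrt n.$$
By the chain rule, the first term of (7) is the divergence of the law of $w^n$ from $Q^{\otimes n}$. The Donsker–Varadhan inequality with $f=-\lambda_0|X_n|$ gives $\Gamma\ge\frac12\log n-C$.

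### A.3. Proof of part (iii)

Carry out the construction above on $k$ tokens, decreasing $\rho_0$ and $c_0$ if necessary. For each integer $T\in[n/2,n]$, consider the input that equals the $\pi_x$ of part (ii) through round $T$, and is uniform on the $k$ tokens afterwards. It has $\lambda^*=\lambda_0$ and $R=0$, and it satisfies (P). Every token after round $T$ costs exactly $\gamma$, so $X_n=X_T$.

Let $\Gamma_*$ be the largest value of $\Gamma$ over these inputs. Through round $T$, the sampler behaves on input $T$ as it does on input $n$. So (7) shows that, on input $n$,
$$\mathbb E\sum_tD(q_t\|Q)\le\Gamma_*,\qquad\mathbb E|X_T|\le\Gamma_*/\lambda_0\quad(n/2\le T\le n).$$

Consider a block $(T,T+m]$ with $n/2\le T\le n-m$, and the event
$$|X_{T+m}-X_T|\le4(1+\Gamma_*)/\lambda_0.$$
By Markov's inequality, it has probability at least $1/2$. Under $Q^{\otimes m}$ its probability is at most $C(1+\Gamma_*)/\sqrt m$. This is at most $1/4$ for $m=\lceil16C^2(1+\Gamma_*)^2\rceil$.

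By Pinsker's inequality, the law of the block then has divergence at least $1/8$ from $Q^{\otimes m}$. By the chain rule and convexity, this divergence is at most the sum of $\mathbb ED(q_t\|Q)$ over the block. Summing over disjoint blocks gives
$$8\Gamma_*\ge\big\lfloor\lfloor n/2\rfloor/m\big\rfloor.$$
Hence $(1+\Gamma_*)^3=\Omega(n)$. □

## B. Proof of the Upper Bound Theorem 3.4

The main step is a deterministic stability estimate. The coefficients $a_t$ may vanish for long stretches, so we use a Huber potential whose width depends on their future sums.

**Lemma B.1.** *Let $\Pi$ be the projection onto an interval of length $K$ that contains $[-1,1]$. Let $0<\alpha\le A$ and $\kappa\ge2/\alpha$. Suppose that $a_i\in[0,A]$ and that, for $1\le t<n$,*
$$\sum_{i>t}a_i\ge\alpha(n-t),\qquad y_{t+1}=y_t-a_{t+1}z_t+f_t,\qquad z_t=\Pi(\kappa y_t/\tau_t).$$
*Then, with $C$ depending only on $K,\alpha,A,\kappa$,*
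$$|y_n|+\sum_{t=1}^{n-1}z_t^2\le C\Big(1+|y_1|+\sum_{t=1}^{n-1}f_t^2\Big).$$

*Proof.* For $t\in[n]$ define
$$V_t=1+\min\Big\{\frac{\alpha t}2,\ \sum_{i>t}\Big(a_i-\frac\alpha2\Big)\Big\},\qquad\Phi_t=\max_{|\theta|\le1}\Big(\theta y_t-\frac{V_t\theta^2}2\Big).$$
The maximizer $\theta_t$ is the projection of $y_t/V_t$ onto $[-1,1]$. For $t<n$, using $\tau_t\le\min\{t,n-t\}\le2\tau_t$, we have
$$\frac{\alpha\tau_t}2\le V_t\le2(1+A)\tau_t,\qquad V_t-V_{t+1}\le a_{t+1}-\frac\alpha2.$$
The bounds on $V_t$ imply that $z_t=k_t\theta_t$ for some $k_t$ with $1\le k_t\le\bar k:=\max\{K,2\kappa(1+A)\}$.

Write $\theta=\theta_{t+1}$, $a=a_{t+1}$ and $\Delta=\theta-\theta_t$. Strong concavity gives $\theta y_t-V_t\theta^2/2\le\Phi_t-V_t\Delta^2/2$. Therefore
$$\Phi_{t+1}-\Phi_t\le-a\theta z_t+\theta f_t+\Big(a-\frac\alpha2\Big)\frac{\theta^2}2-\frac{V_t\Delta^2}2.$$
The first two terms satisfy
$$-a\theta z_t=-\frac{ak_t}2(\theta^2+\theta_t^2-\Delta^2)\le-\frac{a\theta^2}2+\frac{A\bar k\Delta^2}2,\qquad\theta f_t\le\frac{\alpha\theta^2}8+\frac{2f_t^2}\alpha.$$
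It follows that
$$\Phi_{t+1}-\Phi_t\le-\frac\alpha8\theta_{t+1}^2+\frac2\alpha f_t^2+\frac12(A\bar k-V_t)\Delta^2.$$
The last term is at most $2A\bar k$. It is positive only if $\tau_t<2A\bar k/\alpha$, which holds for a bounded number of $t$. Sum over $t$, and use $\Phi_1\le|y_1|$, $\Phi_n\ge|y_n|-\frac12$, $|\theta_1|\le1$ and $|z_t|\le\bar k|\theta_t|$. □

We now prove the theorem. A run that is greedy throughout has no violation, by (2). If $b>\alpha n$, its loss is at most $nB\le Bb/\alpha$. So assume $b\le\alpha n$.

**Step 1: the dynamics.** Put $x_t=X_t+b$, $u_t=\lambda_t-\lambda^*$ and $\xi_t=Y_t-\langle q_t,\ell_t\rangle$. Let $\Pi$ project onto $[-1-\lambda^*,\Lambda+1-\lambda^*]$. Then
$$u_{t+1}=\Pi\Big(\frac{\kappa x_t}{\tau_t}+e_t\Big),\qquad e_t=\hat\lambda_t-\lambda^*+\frac{\kappa(\hat X_t-X_t)}{\tau_t}. \tag{13}$$
By Lemma 3.1(a), there are numbers $a_t$ with
$$x_t=x_{t-1}-a_tu_t+\xi_t,\qquad\frac{v_t}{1+BK}\le a_t\le B+B^2. \tag{14}$$
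If $u_t=0$, take $a_t=v_t$. In a greedy round, (14) holds because $u_t\ge1$ and
$$\mu_t(\lambda^*)-\mu_t(\Lambda+1)\le\mu_t(\lambda^*)-\mu_t(\infty)\le B.$$

**Step 2: the estimation error.** Call $t\in[n-1]$ *flat* if $\sum_{i\le s(t)}v_i<c\,s(t)$ or $\sum_{i>t}v_i<c(n-t)$. Let $d$ be the number of flat times.

Under (V), $d=0$. Under (F) with default checkpoints, Lemma 3.1(d) shows that each flat time has $R_t/\tau_t>\omega$. In both cases $d\le C\mathcal E_s$. Moving forward from $t$ to the first time that is not flat, or to $n$, takes at most $d$ steps. Hence
$$\sum_{i>t}v_i\ge c(n-t-d)_+\qquad(t\in[n]). \tag{15}$$

Let $s=s(t)$, and suppose $\sum_{i\le s}v_i\ge cs$. By the choice of $\hat\lambda_t$,
$$\Big|\sum_{i\le s}\big(\mu_i(\hat\lambda_t)-\mu_i(\lambda^*)\big)\Big|\le2R_s.$$
Lemma 3.1(a) then gives
$$|\hat\lambda_t-\lambda^*|\le\frac{2R_s}{\alpha s},\qquad|\hat X_t-X_t|\le R_s+B^2(t-s)|\hat\lambda_t-\lambda^*|\le\frac{CtR_s}s.$$
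Consequently,
$$|e_t|\le C\,\frac n{n-t}\cdot\frac{R_s}s. \tag{16}$$
Counting the flat times separately, we obtain
$$\sum_{t=1}^{n-1}\min\{K,|e_t|\}^2\le C\mathcal E_s. \tag{17}$$

**Step 3: the loss.** Define
$$M_t=\sum_{i\le t}\xi_i,\qquad\widetilde M_t=M_t-\frac tnM_n,\qquad N=\frac{M_n^2}n+\sum_{t=1}^{n-1}\frac{\widetilde M_t^2}{\tau_t^2}.$$
Under the mean budget, $N=0$. Under the realized budget, orthogonality of martingale differences gives $\mathbb EM_n^2\le B^2n$ and
$$\mathbb E\widetilde M_t^2\le B^2\Big[t\Big(1-\frac tn\Big)^2+(n-t)\frac{t^2}{n^2}\Big]=B^2\tau_t.$$
So $\mathbb EN\le C\log n$.

Set $y_t=x_t-\widetilde M_t$ and $z_t=\Pi(\kappa y_t/\tau_t)$. By (13),
$$|u_{t+1}-z_t|\le\min\{K,|e_t|\}+\kappa|\widetilde M_t|/\tau_t. \tag{18}$$
Let $a'_t=a_t+\alpha\mathbf 1\{t>n-d\}$. By (14) and (15), $\sum_{i>t}a'_i\ge\alpha(n-t)$. Moreover $y_{t+1}=y_t-a'_{t+1}z_t+f_t$, where
$$f_t=a_{t+1}(z_t-u_{t+1})+(a'_{t+1}-a_{t+1})z_t+M_n/n.$$
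By (17), (18) and $d\le C\mathcal E_s$, we have $\sum_tf_t^2\le C(\mathcal E_s+N)$. Also $|y_1|\le b+3B$ and $y_n=X_n+b$. Apply Lemma B.1 to each run, and use (18) again, to get
$$|X_n|+\sum_tu_t^2\le C(1+b+\mathcal E_s+N).$$
Lemma 3.1(b) gives $D(q_t\|Q_t)\le(B+B^2)u_t^2$ in every round, including the greedy ones. Part (ii) now follows from Lemma 3.1(c), and part (iii) from Lemma 3.2.

**Step 4: the violation.** Let $T$ be the last $t\in\{0,\dots,n\}$ with $x_t\le\alpha(n-t)$. It exists because $x_0=b\le\alpha n$.

For $T<t<n$ we have $\kappa x_t/\tau_t\ge\kappa\alpha\ge K$. So round $t+1$ is greedy unless $|e_t|>1$. By (17), at most $1+C\mathcal E_s$ rounds after $T$ are not greedy. For either budget, every round satisfies
$$Y_i-\mu_i(\lambda^*)\le-\frac{v_i}{1+BK}+B\,\mathbf 1\{\text{round }i\text{ is not greedy}\}.$$
Sum over $i>T$ and use (15), dropping the variance of round 1 if $T=0$. This gives
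$$X_n+b\le\alpha(n-T)-\alpha(n-T-d-1)+B(1+C\mathcal E_s)\le C(1+\mathcal E_s),$$
which proves (i).

For (iv), we may assume that some round is not greedy. Let $t+1$ be the last one. Step 3 of the algorithm gives
$$\hat X_t+b\le(\Lambda+1)\tau_t/\kappa\le\eta(n-t).$$
With default checkpoints, $\hat X_t=\sum_{i\le t}Y_i-\gamma t$. Hence (5) implies
$$X_n\le\hat X_t+B+\sum_{i>t}\big(\mu_i(\infty)-\gamma\big)\le B+G-b. \tag{19}$$
This proves (iv). The derivation of (19) used none of (P), (V) and (F). □

## C. Proof of Theorem 3.6

If every proposal is greedy, so is every $q_t$, and the output is plausible. This settles the case $b>\alpha n$ as before. Assume $b\le\alpha n$.

**The proposals.** Let $\bar X_t$ be the value of $X_t$ for the proposals under mean charges. Put $x_t=\bar X_t+b$ and use the notation of Appendix B. Under (P), the bound (16) holds for all $t$. So there is $\varrho\le CR$ with
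$$u_{t+1}=\Pi\big(\kappa(x_t+\varepsilon_t)/\tau_t\big),\qquad|\varepsilon_t|\le\varrho.$$
By (14), $x$ cannot increase from a value above $\varrho$, and cannot decrease from a value below $-\varrho$. The same is true in the greedy first round, since $x_0\ge0$. Each step has size at most $B$, so $|x_t|\le b+\varrho+B$. Now (3) gives
$$|\bar X_n|+\sum_tu_t^2\le C(1+b+R). \tag{20}$$

Let $h=\max\{b/2,2\varrho\}$, and suppose that $x_t>h$ for all $t\le n$. Then $x_t+\varepsilon_t\ge b/4$. Since $\tau_t\le n/4$, every $u_t$ is at least $\min\{1,\kappa b/n\}$. By (P) and (14),
$$x_n\le b-\alpha n\min\{1,\kappa b/n\}\le0,$$
a contradiction. So $x_t\le h$ at some time, and $x$ stays at most $h+B$ afterwards. Therefore
$$\bar X_n\le2\varrho+B-b/2. \tag{21}$$

**The confinement.** We claim that, for every real $z$ and every centered random variable $\zeta$ with $|\zeta|\le B$,
$$\mathbb E\,\phi(z+\zeta)\ge(1-8B^2/L^2)\,\phi(z). \tag{22}$$
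The function $\phi$ has a Lipschitz derivative, with $\phi''\ge-4/L^2$ almost everywhere. It is convex on each of the two half-lines $|z|\ge L/\sqrt3$.

If $|z|\ge L/\sqrt2$, then $[z-B,z+B]$ lies in one of these half-lines, because $B\le L/8$. Jensen's inequality then gives (22). If $|z|<L/\sqrt2$, then $\phi(z)\ge1/4$, and Taylor's formula gives $\mathbb E\phi(z+\zeta)\ge\phi(z)-2B^2/L^2$. This again implies (22).

By (22) and induction, every normalizing constant in Algorithm 2 is positive, and $|Z_t|<L$ on every run. Since $8B^2/L^2=n^{-2/3}/8$,
$$\log\frac{q_t(w_t)}{\bar q_t(w_t)}\le\log\frac{\phi(Z_t)}{\phi(Z_{t-1})}+n^{-2/3}.$$
The first term telescopes, and $\phi(Z_n)\le\phi(0)$. Taking expectations gives
$$\mathbb E\sum_tD(q_t\|\bar q_t)\le n^{1/3}. \tag{23}$$

**Conclusion.** The realized overspending is $X_n=\bar X_n+Z_n$, with $|Z_n|<L$. The two feasibility claims follow from (21) and from (19) applied to the proposals.

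The Donsker–Varadhan inequality, with reference law $\bar q_t$ and $f=\log(\bar q_t/Q_t)$, gives
$$D(q_t\|Q_t)\le2D(q_t\|\bar q_t)+D_2(\bar q_t\|Q_t)\le2D(q_t\|\bar q_t)+(B+B^2)u_t^2.$$
Insert this, (20) and (23) into Lemma 3.2 to obtain the loss bound. □

## D. Proof of Theorem 3.8

Constants here may also depend on $\sigma$ and $\lambda_0$. Let
$$\epsilon=\min\{\omega,\ \alpha\lambda_0,\ \alpha(\Lambda-\lambda_0)\},\qquad\Omega=\{|U_n|\le\epsilon n\}.$$
By Chebyshev's inequality, $\Pr(\Omega^c)\le Cn^{2\beta-2}$. Loss and violation never exceed $nB$, so $\Omega^c$ contributes $O(n^{2\beta-1})$ to each expectation.

On $\Omega$, Lemma 3.1(d) gives $\sum_tv_t(\lambda_0)\ge cn$. By Lemma 3.1(a) and the intermediate value theorem, (2) then holds with $|\lambda^*-\lambda_0|\le|U_n|/(\alpha n)$. Evaluating $R_t$ once on the prefix and once on the suffix gives
$$\frac{R_t}{\tau_t}\le\frac{|U_t|}t+\frac{|U_n-U_t|}{n-t}+\frac{2B^2|U_n|}{\alpha n}.$$
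Square, sum over $t$ and take expectations. Since $n^{2\beta-1}\le\sum_{t\le n}t^{2\beta-2}$, we obtain
$$\mathbb E[\mathcal E\,\mathbf 1_\Omega]\le C\sum_{t\le n}t^{2\beta-2}.$$
Applying Theorem 3.4 conditionally on each input in $\Omega$ completes the proof. □
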